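# An implicit iterative sequence for quasimonotone operators in reflexive Banach spaces with the Kadec–Klee property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a smooth, strictly convex, and reflexive Banach space with the Kadec–Klee property. We extend Kohsaka's convergence theorem for the implicit scheme $x_n\in\beta_n(J+\lambda_nA)^{-1}Jx_n$ from monotone to quasimonotone operators $A$. We assume that $A$ is the sum of a maximal monotone operator and a norm-to-weak upper semicontinuous mapping with nonempty weakly compact convex values, and that $\beta_n\to1$ and $(1-\beta_n)/\lambda_n\to0$. We give a necessary and sufficient condition for the scheme to be solvable at every step and for its least norm solutions to converge strongly to a zero of $A$, and we identify the limit. The condition holds if the domain of $A$ is bounded or if $A$ has a Minty zero. If $A$ is moreover pseudomonotone and has a zero, then every choice of solutions converges strongly to the minimum norm zero. Consequences for quasiconvex minimization and variational inequalities are derived.

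**MSC:** 47H05; 47J20; 47J25

**Keywords:** Banach space; implicit iteration; Minty zero; quasimonotone operator; resolvent; Tikhonov regularization; variational inequality

## 1 Introduction

Quasiconvex minimization and many equilibrium models lead to an inclusion $0\in Ax$ in which $A\colon X\to2^{X^*}$ is not monotone but only *quasimonotone* [1], that is,

$$\langle y-x,x^*\rangle>0\quad\Longrightarrow\quad\langle y-x,y^*\rangle\ge0\tag{1.1}$$

whenever $x^*\in Ax$ and $y^*\in Ay$. If the conclusion already follows from $\langle y-x,x^*\rangle\ge0$, then $A$ is *pseudomonotone* (in the sense of Karamardian).

Let $X$ be a smooth, strictly convex, and reflexive real Banach space with normalized duality mapping $J$. For $\lambda_n>0$ and $\beta_n\in[0,1)$, consider the implicit scheme

$$x_n\in\beta_n(J+\lambda_nA)^{-1}Jx_n.\tag{1.2}$$

Building on [2], Kohsaka [3, Theorem 3.5] studied (1.2) for a maximal monotone operator with bounded domain and $0\in\overline{D(A)}$. He proved that $\{x_n\}$ converges strongly to the minimum norm zero of $A$, provided that $X$ has the Kadec–Klee property and a uniformly Gâteaux differentiable norm, $\inf_n\lambda_n>0$, and $\beta_n\to1$.

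The substitution $x_n=\beta_ny_n$ turns (1.2) into the Browder–Tikhonov regularization [4]

$$0\in Ay_n+\frac{1-\beta_n}{\lambda_n}Jy_n.\tag{1.3}$$

For a maximal monotone operator with a zero, the resolvent convergence theorems of Reich [5] and Kido [6] therefore already remove the conditions on the domain and the uniformity of the differentiability. We claim no novelty in that case.

Several results go beyond monotone operators. Tam, Yao, and Yen [7] and Hung and Muu [8] studied Tikhonov regularization of pseudomonotone problems in Hilbert spaces, under continuity or semicontinuity assumptions for the weak topology. He [9] treated set-valued variational inequalities under a solvability property and a coercivity condition, and Bianchi, Kassay, and Pini [10] treated operators that are pseudomonotone in the topological sense of Brézis. Recently, Brito, Lara, and Yuan [11] obtained surjectivity theorems in Hilbert spaces for operators satisfying a Minty-type inequality, including pseudomonotone ones.

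Our purpose is to prove convergence of (1.2) for quasimonotone operators in spaces with the Kadec–Klee property. We work with *admissible* operators, which are sums of a maximal monotone operator and a norm-to-weak upper semicontinuous mapping with nonempty weakly compact convex values. No continuity for the weak topology of $X$ is assumed. The behavior of the scheme is governed by the set

$$Z_0(A)=\{z\in A^{-1}0:\ \langle x-z,x^*\rangle\ge0\text{ whenever }x^*\in Ax\text{ and }\|x\|<\|z\|\}.$$

Suppose that $\beta_n\to1$ and $(1-\beta_n)/\lambda_n\to0$. If $Z_0(A)$ is nonempty, then (1.2) has a unique least norm solution for each $n$, and the whole sequence of these solutions converges strongly to the least norm element of $Z_0(A)$. If $Z_0(A)$ is empty, then there is not even a bounded subsequence of solutions. The first case occurs whenever $D(A)$ is bounded, although $A$ may then have no *Minty zero*, that is, no zero $z$ satisfying $\langle x-z,x^*\rangle\ge0$ on the entire graph. If $A$ is pseudomonotone and has a zero, then every choice of solutions converges to the minimum norm zero. See Theorem 3.7.

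The arguments for monotone operators do not apply here. The regularized operator in (1.3) need not be quasimonotone, its zero need not be unique, and $A^{-1}0$ need not be convex. Instead, we consider the solutions of (1.3) for all parameters at once. We show that each sphere about the origin contains at most one of them, and that they contain an arc, parametrized by the radius, which can be prolonged until it reaches a zero of $A$. Each value of the regularization parameter is then attained on this arc by an intermediate value argument.

Section 2 collects notation and proves the existence of zeros on bounded domains. Section 3 first treats the resolvents at an arbitrary point (Theorem 3.1), then deduces the result for (1.2) and gives examples concerning its hypotheses. Section 4 contains two applications.

## 2 Preliminaries

From now on, $X$ is a smooth, strictly convex, and reflexive real Banach space with the *Kadec–Klee property*: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Here $\rightharpoonup$ and $\to$ denote weak and strong convergence. The duality mapping $J$ is the Gâteaux derivative of $\|\cdot\|^2/2$. It is a homogeneous, norm-to-weak continuous bijection, and $J^{-1}$ is the duality mapping of $X^*$; see [12]. For a nonempty closed convex set $K$, we write $P_K$ for the metric projection onto $K$ and $N_K$ for the normal cone operator of $K$.

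Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only if $x=y$. The function $\phi(\cdot,y)$ is continuous and strictly convex. The Kadec–Klee property gives

$$x_n\rightharpoonup x,\quad\phi(x_n,y)\to\phi(x,y)\quad\Longrightarrow\quad x_n\to x.\tag{2.1}$$

If $\phi(x_n,y)\to0$, then $\{x_n\}$ is bounded and, by weak lower semicontinuity, $y$ is its only weak cluster point. Hence

$$\phi(x_n,y)\to0\quad\Longrightarrow\quad x_n\to y.\tag{2.2}$$

The domain, range, and graph of an operator $A$ are denoted by $D(A)$, $R(A)$, and $G(A)$. We use the following theorems of Rockafellar [13, 14] on a maximal monotone operator $M\colon X\to2^{X^*}$:

- $R(J+tM)=X^*$ for all $t>0$;
- $\overline{D(M)}$ is convex;
- $M+N_K$ is maximal monotone if $K$ is closed and convex and $D(M)\cap\operatorname{int}K\ne\emptyset$.

We call $A$ *admissible* if $A=M+B$, where $M$ is maximal monotone and $B\colon\overline{D(M)}\to2^{X^*}$ has nonempty convex values and satisfies the following condition.

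**(B)** If $x_n\to x$ in $\overline{D(M)}$ and $b_n\in Bx_n$, then a subsequence of $\{b_n\}$ converges weakly to an element of $Bx$.

This is the sequential form of norm-to-weak upper semicontinuity with weakly compact values. Applying (B) to subsequences shows that $\{b_n\}$ is bounded. We do not require $B$ to be bounded on bounded sets. Note that $D(A)=D(M)$. Every maximal monotone operator is admissible, and so is $N_C+B$ for a nonempty closed convex set $C$ and a norm-to-weak continuous mapping $B\colon C\to X^*$.

**Lemma 2.1** *Let $A=M+B$ be admissible.*

(i) *If $(x_n,x_n^*)\in G(A)$, $x_n\to x$, and $x_n^*\rightharpoonup x^*$, then $x^*\in Ax$. In particular, $A^{-1}0$ is closed and each $Ax$ is closed and convex.*

(ii) *If $K$ is closed and convex and $\overline{D(A)}\cap\operatorname{int}K\neq\emptyset$, then $A+N_K$ is admissible. It is quasimonotone if $A$ is.*

*Proof* (i) Write $x_n^*=m_n+b_n$ with $m_n\in Mx_n$ and $b_n\in Bx_n$. Along a subsequence, $b_n\rightharpoonup b\in Bx$ and $m_n\rightharpoonup x^*-b$. Passing to the limit in the monotonicity inequalities and using maximality, we get $x^*-b\in Mx$.

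(ii) The interior of $K$ meets $D(M)$, so $M+N_K$ is maximal monotone, and we restrict $B$ to the closure of its domain. For $v\in N_Kx$ and $w\in N_Ky$, we have $\langle y-x,v\rangle\le0\le\langle y-x,w\rangle$. Thus adding $N_K$ preserves (1.1). □

The next result is a local form of Minty's lemma. Its proof adapts the classical argument for the convergence of Yosida approximations [15].

**Lemma 2.2** *Let $A=M+B$ be admissible and $y\in\overline{D(A)}$. If $\langle x-y,x^*\rangle\ge0$ for all $(x,x^*)\in G(A)$ with $x$ in some neighborhood of $y$, then $0\in Ay$.*

*Proof* Fix $k\in By$ and positive numbers $t_j\to0$. By Rockafellar's surjectivity theorem, there is $x_j$ with $0\in J(x_j-y)+t_j(Mx_j+k)$. Put

$$d_j=\frac{x_j-y}{t_j},\qquad m_j=-Jd_j-k\in Mx_j.$$

For $(z,z^*)\in G(M)$, the inequality $\langle x_j-z,m_j-z^*\rangle\ge0$ yields

$$\|x_j-y\|^2\le\|z-y\|\,\|x_j-y\|+t_j\|z^*+k\|\bigl(\|z-y\|+\|x_j-y\|\bigr).$$

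Thus $\limsup_j\|x_j-y\|\le\|z-y\|$ for every $z\in D(M)$, and so $x_j\to y$.

Choose $b_j\in Bx_j$ and pass to a subsequence with $b_j\rightharpoonup b\in By$. The hypothesis, applied to $m_j+b_j\in Ax_j$, gives

$$\|d_j\|^2\le\langle d_j,b_j-k\rangle\tag{2.3}$$

for large $j$. Hence $\{d_j\}$ is bounded, and $m_j\rightharpoonup m\in My$ along a further subsequence. In particular, $Ay\ne\emptyset$.

Let $v$ be an element of least norm of the closed convex set $Ay$. Then

$$\langle J^{-1}v,w-v\rangle\ge0\qquad(w\in Ay).\tag{2.4}$$

Write $v=m_0+k$ with $m_0\in My$ and $k\in By$, and repeat the construction with this $k$. The inequality $\langle d_j,m_j-m_0\rangle\ge0$ reads $\langle d_j,v\rangle\le-\|d_j\|^2$. With $d=-J^{-1}v$, it follows that

$$\phi(d_j,d)=\|d_j\|^2+2\langle d_j,v\rangle+\|v\|^2\le\|v\|^2-\|d_j\|^2.$$

Since $-Jd_j\rightharpoonup m+k\in Ay$, we also have $\liminf_j\|d_j\|\ge\|v\|$. Therefore $d_j\to d$ by (2.2). Now (2.3) and (2.4) give

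$$\|v\|^2\le\langle d,b-k\rangle=-\langle J^{-1}v,(m_0+b)-v\rangle\le0.$$

Thus $v=0$. □

The alternative used in the following proof is due to Aussel and Hadjisavvas [16], who applied it to variational inequalities.

**Lemma 2.3** *An admissible quasimonotone operator $A$ with bounded domain has a zero.*

*Proof* The set $C=\overline{D(A)}$ is convex and weakly compact. For $(x,x^*)\in G(A)$, put

$$H(x,x^*)=\{y\in C:\langle x-y,x^*\rangle\ge0\}.$$

If these sets have a common point, then it is a zero by Lemma 2.2.

Otherwise, finitely many of them, say $H(x_i,x_i^*)$ for $1\le i\le m$, have empty intersection. Apply the Knaster–Kuratowski–Mazurkiewicz lemma to their preimages in the standard simplex under $\alpha\mapsto\sum_i\alpha_ix_i$. We obtain a nonempty index set $F$ and a point $y\in\operatorname{co}\{x_i:i\in F\}$ such that $\langle y-x_i,x_i^*\rangle>0$ for all $i\in F$.

These inequalities persist when $y$ is replaced by a nearby point $x$. For such $x$ and $x^*\in Ax$, quasimonotonicity gives $\langle x-x_i,x^*\rangle\ge0$ for all $i\in F$, and hence $\langle x-y,x^*\rangle\ge0$. By Lemma 2.2, $y$ is a zero. □

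Finally, for $u\in X$, define

$$\begin{aligned}Z(A)&=\{z\in A^{-1}0:\langle x-z,x^*\rangle\ge0\text{ for all }(x,x^*)\in G(A)\},\\ Z_u(A)&=\{z\in A^{-1}0:\langle x-z,x^*\rangle\ge0\text{ for all }(x,x^*)\in G(A)\text{ with }\phi(x,u)<\phi(z,u)\}.\end{aligned}$$

Thus $Z(A)$ is the set of Minty zeros, and $Z(A)\subset Z_u(A)\subset A^{-1}0$. The three sets coincide if $A$ is pseudomonotone. If $A$ is admissible, then Lemma 2.2 allows us to replace $A^{-1}0$ by $\overline{D(A)}$ in the definition of $Z(A)$, so $Z(A)$ is closed and convex.

## 3 Strong convergence of the implicit sequence

For $t>0$ and $u\in X$, we write

$$Q_tu=(J+tA)^{-1}Ju=\{y\in X:Ju\in Jy+tAy\}.$$

A priori, this set may be empty or contain several points. We begin with its behavior as $t\to\infty$.

**Theorem 3.1** *Let $X$ be a smooth, strictly convex, and reflexive real Banach space with the Kadec–Klee property, $A\colon X\to2^{X^*}$ an admissible quasimonotone operator, and $u\in X$. The following conditions are equivalent:*

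(a) *$Z_u(A)\ne\emptyset$;*

(b) *there are $t_n\to\infty$ and a bounded sequence $\{y_n\}$ with $y_n\in Q_{t_n}u$.*

*They are satisfied if $D(A)$ is bounded or $Z(A)\neq\emptyset$. Whenever they are satisfied, the following hold.*

(i) *The function $\phi(\cdot,u)$ has a unique minimizer $p$ over $Z_u(A)$.*

(ii) *For every $t>0$, the set $Q_tu$ is nonempty, and $\phi(\cdot,u)$ has a unique minimizer $q_t$ over it.*

(iii) *We have $q_t\to p$ as $t\to\infty$, and*

$$\phi(q_t,q_s)\le\phi(q_t,u)-\phi(q_s,u)\qquad(0<s\le t).\tag{3.1}$$

(iv) *Every sequence as in* (b) *is relatively norm compact, and its cluster points lie in $Z_u(A)$.*

(v) *If $p\in Z(A)$, then $\sup_{y\in Q_tu}\|y-p\|\to0$ as $t\to\infty$.*

The proof needs four lemmas, none of which assumes (a) or (b). Write $A=M+B$ and put

$$C=\overline{D(A)},\qquad h(x)=\tfrac12\phi(x,u),\qquad g(x)=Jx-Ju.$$

Then $g$ is the Gâteaux derivative of $h$, and

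$$h(x)=h(y)+\langle x-y,g(y)\rangle+\tfrac12\phi(x,y)\qquad(x,y\in X).\tag{3.2}$$

Let $c$ be the unique minimizer of $h$ over $C$, and let $r_0=h(c)$. The point $c$ is the only element of $C$ satisfying

$$\langle x-c,g(c)\rangle\ge0\qquad(x\in C).\tag{3.3}$$

For $y\in C$, let $E(y)\subset[0,\infty]$ consist of all finite $\varepsilon\ge0$ such that $-\varepsilon g(y)\in Ay$, together with $\infty$ if $y=c$. Thus $y\in Q_tu$ means $1/t\in E(y)$, and $0\in Ay$ means $0\in E(y)$. Set

$$\Gamma=\{c\}\cup\bigcup_{t>0}Q_tu=\{y\in C:E(y)\cap(0,\infty]\ne\emptyset\}.$$

**Lemma 3.2** *The sets $E(y)$ have the following properties.*

(i) *Each $E(y)$ is an interval of $[0,\infty]$, possibly empty.*

(ii) *If $y_n\to y$, $\varepsilon_n\in E(y_n)$, and $\varepsilon_n\to\varepsilon$ in $[0,\infty]$, then $\varepsilon\in E(y)$.*

(iii) *If $y\in\overline\Gamma$, then $E(y)\ne\emptyset$. Hence $\overline\Gamma\subset\Gamma\cup A^{-1}0$.*

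*Proof* (i) For $y\ne c$, this follows from the convexity of $Ay$. If $m\in Mc$ and $\tau\ge0$, then (3.3) and the maximality of $M$ give $m-\tau g(c)\in Mc$. Thus $E(c)$ contains $[\varepsilon,\infty]$ whenever it contains $\varepsilon$.

(ii) If $\varepsilon<\infty$, then $\varepsilon_ng(y_n)\rightharpoonup\varepsilon g(y)$, and Lemma 2.1 applies. If $\varepsilon=\infty$, we must show that $y=c$. This is clear if infinitely many $\varepsilon_n$ equal $\infty$, so assume that all are finite. Choose $b_n\in By_n$ with $-\varepsilon_ng(y_n)-b_n\in My_n$. The sequence $\{b_n\}$ is bounded, and

$$\langle x-y_n,x^*+b_n+\varepsilon_ng(y_n)\rangle\ge0$$

for all $(x,x^*)\in G(M)$. Dividing by $\varepsilon_n$ and taking limits, we get $\langle x-y,g(y)\rangle\ge0$ for all $x\in D(M)$, and hence for all $x\in C$. Thus $y=c$.

(iii) This follows from (ii) and the compactness of $[0,\infty]$. □

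The next lemma shows that $h$ is a coordinate on $\overline\Gamma$.

**Lemma 3.3** *The set $\Gamma$ has the following properties.*

(i) *If $y,y'\in\Gamma$ and $h(y)\le h(y')$, then $\langle y'-y,g(y)\rangle\ge0$.*

(ii) *$\overline\Gamma\cap A^{-1}0\subset Z_u(A)$.*

(iii) *The function $h$ maps $\overline\Gamma$, with the norm topology, homeomorphically onto a closed set $I\subset[r_0,\infty)$.*

*Proof* We first show that

$$y\in\Gamma,\quad(x,x^*)\in G(A),\quad h(x)\le h(y)\quad\Longrightarrow\quad\langle x-y,x^*\rangle\ge0.\tag{3.4}$$

We may assume that $x\ne y$. Then $y\ne c$, so $-\varepsilon g(y)\in Ay$ for some $\varepsilon\in(0,\infty)$. By (3.2), $\langle x-y,-\varepsilon g(y)\rangle>0$, and quasimonotonicity gives (3.4).

If $y=c$, then (i) follows from (3.3). Otherwise, apply (3.4) to the point $y'\in\Gamma$ and a pair $(y,-\varepsilon g(y))\in G(A)$ with $\varepsilon>0$.

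For (ii), let $y_n\in\Gamma$ converge to a zero $z$, and let $(x,x^*)\in G(A)$ satisfy $h(x)<h(z)$. Then (3.4) applies to $y_n$ for large $n$, and $\langle x-z,x^*\rangle\ge0$ follows.

For (iii), let $y_n\in\Gamma$ and $h(y_n)\to r\in\mathbb R$. We claim that $\{y_n\}$ converges strongly. Let $x$ be a convex combination of finitely many points of $\Gamma$, and let $y$ be one of these points at which $h$ is smallest. By (i), $\langle x-y,g(y)\rangle\ge0$, so $h(x)\ge h(y)$ by (3.2). Since $h$ is convex and continuous, it follows that

$$\inf_{n\ge N}h(y_n)\le h(x)\le\sup_{n\ge N}h(y_n)\qquad\text{for all }x\in K_N:=\overline{\operatorname{co}}\{y_n:n\ge N\}.$$

The sequence $\{y_n\}$ is bounded, and the convex set $\bigcap_NK_N$ contains all its weak cluster points. On this set, the strictly convex function $h$ is identically $r$. The set therefore consists of a single point $w$. Thus $y_n\rightharpoonup w$ and $h(y_n)\to h(w)$, and (2.1) proves the claim.

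The claim extends to sequences $\{y_n\}$ in $\overline\Gamma$, by choosing $y_n'\in\Gamma$ with $\|y_n-y_n'\|+|h(y_n)-h(y_n')|<1/n$. Applied to alternating sequences, it shows that $h$ is injective on $\overline\Gamma$. It also shows that $h(\overline\Gamma)$ is closed and that the inverse mapping is continuous. □

We denote this inverse by $\gamma\colon I\to\overline\Gamma$. Note that $\gamma(r_0)=c$. We next show that $\gamma$ continues past every point that is not a zero.

**Lemma 3.4** *If $y\in\Gamma\setminus A^{-1}0$ and $r=h(y)$, then $[r,r+\eta)\subset h(\Gamma\setminus A^{-1}0)$ for some $\eta>0$.*

*Proof* Since $A^{-1}0$ is closed, there is $\delta>0$ such that $A$ has no zero $w$ with $\|w-y\|\le\delta$. By (2.2), there is $\eta>0$ such that

$$\tfrac12\phi(w,y)<\eta\quad\Longrightarrow\quad\|w-y\|<\delta.\tag{3.5}$$

Fix $s\in(r,r+\eta)$ and put

$$K=\{x\in X:h(x)\le s,\ \|x-y\|\le\delta\}.$$

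The point $y\in C$ satisfies both constraints strictly. By Lemmas 2.1 and 2.3, the operator $A+N_K$ has a zero $w\in C\cap K$. The Lagrange multiplier description of $N_Kw$, valid under Slater's condition, gives $\varepsilon,\mu\in[0,\infty)$ such that

$$a:=-\varepsilon g(w)-\mu J(w-y)\in Aw,\qquad\varepsilon\bigl(h(w)-s\bigr)=0,\qquad\mu\bigl(\|w-y\|-\delta\bigr)=0.$$

Suppose that $\mu>0$. Then $\|w-y\|=\delta$, and (3.2) gives

$$\langle y-w,a\rangle=\varepsilon\langle w-y,g(w)\rangle+\mu\delta^2\ge\varepsilon(s-r)+\mu\delta^2>0.$$

We deduce that $\langle w-y,g(y)\rangle\ge0$. If $y=c$, this is (3.3). Otherwise, $-\varepsilon'g(y)\in Ay$ for some $\varepsilon'\in(0,\infty)$, and quasimonotonicity gives $\langle y-w,-\varepsilon'g(y)\rangle\ge0$. Using (3.2) again, we obtain

$$\tfrac12\phi(w,y)\le h(w)-h(y)\le s-r<\eta,$$

which contradicts (3.5).

Hence $\mu=0$. Since $w$ is not a zero of $A$, we have $\varepsilon>0$. Therefore $w\in\Gamma\setminus A^{-1}0$ and $h(w)=s$. □

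With the convention $\inf\emptyset=\infty$, define

$$\rho=\inf\{r\ge r_0:r\notin h(\Gamma\setminus A^{-1}0)\}.$$

Since $I$ is closed and contains $r_0$, it contains every finite $r\in[r_0,\rho]$. Moreover,

$$\gamma(r)\in\Gamma\setminus A^{-1}0\qquad(r_0\le r<\rho).\tag{3.6}$$

**Lemma 3.5** *The set $Z_u(A)$ is nonempty if and only if $\rho<\infty$. In that case, $\gamma(\rho)$ is the unique minimizer of $h$ over $Z_u(A)$.*

*Proof* Let $\rho<\infty$. If $\gamma(\rho)$ were not a zero, it would lie in $\Gamma$ by Lemma 3.2(iii), and Lemma 3.4 would contradict the definition of $\rho$. Hence $\gamma(\rho)\in Z_u(A)$ by Lemma 3.3(ii).

Now allow $\rho$ to be finite or infinite. It remains to show that if $z\in Z_u(A)$ and $s:=h(z)\le\rho$, then $s=\rho$ and $z=\gamma(\rho)$.

If $s=r_0$, then $z=c=\gamma(s)$. If $s>r_0$, take $r\in(r_0,s)$. Then $\gamma(r)\in\Gamma\setminus\{c\}$, so $A\gamma(r)$ contains a negative multiple of $g(\gamma(r))$. The definition of $Z_u(A)$ gives

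$$\langle z-\gamma(r),g(\gamma(r))\rangle\ge0.$$

Since $\gamma$ is continuous and $g$ is norm-to-weak continuous, this inequality also holds for $r=s$. By (3.2), $\phi(z,\gamma(s))\le0$. Thus $z=\gamma(s)$ in both cases. As $z$ is a zero, (3.6) forces $s=\rho$. □

*The proof of Theorem* 3.1 Let $\{y_n\}$ be as in (b). Then $y_n=\gamma(h(y_n))$, and $\{h(y_n)\}$ lies in a compact subset of $I$. Hence $\{y_n\}$ is relatively norm compact. Since $1/t_n\in E(y_n)$, each cluster point is a zero by Lemma 3.2(ii), and so belongs to $Z_u(A)$ by Lemma 3.3(ii). This proves (iv) and the implication from (b) to (a).

If $D(A)$ is bounded, then $I$ is bounded, so $\rho<\infty$ and (a) holds by Lemma 3.5. If $Z(A)\neq\emptyset$, then (a) holds because $Z(A)\subset Z_u(A)$.

Assume (a) from now on. Lemma 3.5 gives $\rho<\infty$ and proves (i) with $p=\gamma(\rho)$.

To prove (ii), fix $t>0$ and put

$$F_t=\{r\in[r_0,\rho]:E(\gamma(r))\cap[0,1/t]\neq\emptyset\}.$$

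This set contains $\rho$ and is closed by Lemma 3.2(ii). Let $r(t)=\min F_t$ and $q_t=\gamma(r(t))$. Then $E(q_t)$ meets $[0,1/t]$.

We claim that $E(q_t)$ also meets $[1/t,\infty]$. If $r(t)=r_0$, then $\infty\in E(q_t)$. Otherwise, $E(\gamma(r))$ is a nonempty subset of $(1/t,\infty]$ for $r_0\le r<r(t)$, and the claim follows from Lemma 3.2(ii) on letting $r\uparrow r(t)$.

Since $E(q_t)$ is an interval, it contains $1/t$. Thus $q_t\in Q_tu$. If $y\in Q_tu$ and $h(y)\le r(t)$, then $y=\gamma(h(y))$ and $h(y)\in F_t$, so $y=q_t$. This proves (ii).

The sets $F_t$ decrease as $t$ increases. Hence $r(t)$ is nondecreasing and tends to some $r_\infty\le\rho$, and $q_t\to\gamma(r_\infty)$. By Lemma 3.2(ii), $\gamma(r_\infty)$ is a zero, so (3.6) gives $r_\infty=\rho$. Thus $q_t\to p$. Inequality (3.1) follows from Lemma 3.3(i) and (3.2). This proves (iii), and also (b).

Finally, let $p\in Z(A)$ and $y\in Q_tu$. Then $\langle p-y,g(y)\rangle\ge0$, so $h(y)\le h(p)=\rho$ by (3.2). Consequently,

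$$Q_tu\subset\gamma\bigl([r(t),\rho]\bigr),$$

and (v) follows from the continuity of $\gamma$. □

Since $u$ is arbitrary and $J$ is onto, we obtain a quasimonotone counterpart of Rockafellar's surjectivity theorem.

**Corollary 3.6** *Let $X$ and $A$ be as in Theorem 3.1. If $D(A)$ is bounded or $A$ has a Minty zero, then $R(J+\lambda A)=X^*$ for every $\lambda>0$.*

We now turn to the implicit scheme.

**Theorem 3.7** *Let $X$ be a smooth, strictly convex, and reflexive real Banach space with the Kadec–Klee property, and $A\colon X\to2^{X^*}$ an admissible quasimonotone operator. Let $\lambda_n>0$ and $\beta_n\in[0,1)$ satisfy*

$$\beta_n\to1,\qquad\frac{1-\beta_n}{\lambda_n}\to0,\tag{3.7}$$

*and put $S_n=\{x\in X:x\in\beta_n(J+\lambda_nA)^{-1}Jx\}$.*

(i) *Suppose that $Z_0(A)\ne\emptyset$, as is the case if $D(A)$ is bounded or $A$ has a Minty zero. Then every $S_n$ has a unique element $x_n$ of least norm, and $\{x_n\}$ converges strongly to the unique element of least norm of $Z_0(A)$.*

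(ii) *Suppose that $A^{-1}0=Z(A)\ne\emptyset$, as is the case if $A$ is pseudomonotone and has a zero. Then every sequence $\{x_n'\}$ with $x_n'\in S_n$ converges strongly to $P_{A^{-1}0}(0)$.*

(iii) *If $Z_0(A)=\emptyset$, then $\inf\{\|x\|:x\in S_n\}\to\infty$, where $\inf\emptyset=\infty$.*

*Proof* Put $t_n=\lambda_n/(1-\beta_n)$, so that $t_n\to\infty$. A point $x$ belongs to $S_n$ exactly when $x=\beta_ny$ for some $y$ with $\beta_nJy\in Jy+\lambda_nAy$. Hence

$$S_n=\beta_nQ_{t_n}0.$$

Apply Theorem 3.1 with $u=0$, noting that $\phi(x,0)=\|x\|^2$.

Its parts (i)–(iii) give (i), with $x_n=\beta_nq_{t_n}$. Under the assumption of (ii), the set $A^{-1}0=Z_0(A)=Z(A)$ is closed and convex, and $p=P_{A^{-1}0}(0)\in Z(A)$, so part (v) applies. If the conclusion of (iii) failed, then $\beta_n\to1$ would give condition (b) along a subsequence, and hence $Z_0(A)\ne\emptyset$. □

**Remark 3.8** If $A$ is maximal monotone, then each $S_n$ is a singleton, and Theorem 3.7 contains the convergence assertion of [3, Theorem 3.5].

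It also gives that of [3, Theorem 3.1]. There $A$ is monotone, has a zero, and satisfies $D(A)\subset C\subset\bigcap_{\lambda>0}J^{-1}R(J+\lambda A)$ for a closed convex set $C$ containing $0$. The resolvents of a maximal monotone extension $\hat A$ of $A$ agree on $C$ with those of $A$. Thus the sequence converges to the minimum norm zero $p$ of $\hat A$. Since $p\in C$, it is fixed by the resolvents of $A$, and so it is the minimum norm zero of $A$.

The first example below shows that the description of the limit and the selection rule in Theorem 3.7(i) are both needed. The second shows that a bounded domain does not provide a Minty zero; this phenomenon is known, see [17].

**Example 3.9** Let $X=\mathbb R$ and $Ax=|x-z|(x-1)$. This operator is continuous, and it is quasimonotone because it is a nonnegative pointwise multiple of a monotone one.

If $z=-1/2$, then $Z_0(A)=\{1\}$. The limit is therefore $1$, although $-1/2$ is a zero of smaller norm.

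If $z=1/2$, then $Z_0(A)=\{1/2,1\}$ and $Z(A)=\{1\}$. The least norm solutions converge to $1/2$, which is not a Minty zero. For $t>12$, the set $Q_t0$ also meets $(3/4,1)$. Hence an arbitrary choice of solutions need not converge.

**Example 3.10** Let $X=\mathbb C$, regarded as the Euclidean plane. Put $\omega=e^{2\pi i/3}$, $v_k=(i-\frac12)\omega^k$, and

$$Bx=\sum_{k=0}^2\max\{\delta-|x-\omega^k|,0\}\,v_k.$$

We have $\langle\omega^{k-1}-\omega^k,v_k\rangle=\frac34-\frac{\sqrt3}2<0$. Hence, for small $\delta>0$, the numbers $\langle y-x,Bx\rangle$ and $\langle x-y,By\rangle$ are never both positive, which means that $B$ is quasimonotone.

Let $C=\{x:|x|\le2\}$. Then Theorem 3.1 applies to $A=N_C+B$ for every $u$. However, $\sum_k\langle\omega^k-z,v_k\rangle=-3/2$ for every $z$, so $Z(A)=\emptyset$.

For monotone variational inequalities, continuity along lines suffices; see [3, Corollary 4.2]. This fails for pseudomonotone operators, even in the plane.

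**Example 3.11** Let $X=\mathbb C$. Put $A1=0$ and, for $x\ne1$,

$$\psi(x)=\max\Bigl\{0,\ 1-\Bigl|1-\operatorname{Re}\frac1{1-x}\Bigr|\Bigr\},\qquad Ax=\Bigl(1+\frac{\psi(x)}{|x-1|}\Bigr)i(x-1).$$

As a positive pointwise multiple of the monotone mapping $x\mapsto i(x-1)$, the operator $A$ is pseudomonotone. On each line through $1$, the function $\psi$ vanishes near $1$. Thus $A$ is continuous on every line.

If $y\in Q_t0$, then $y\neq1$ and $y=si/(1+si)$ for some $s>0$. Hence $|y|<1$ and $\psi(y)=1$, so $1>|y|=t|Ay|>t$. Therefore $Q_t0=\emptyset$ for all $t\ge1$.

Finally, quasimonotonicity cannot be replaced by the assumption that every zero is a Minty zero.

**Example 3.12** Let $X$ be an infinite-dimensional Hilbert space, $e$ a unit vector, and $\sigma$ a continuous retraction of the closed unit ball onto the unit sphere [18]. Let $U_n$ be the closed ball with center $c_n=ne/(n+1)$ and radius $\delta_n=1/(6(n+1)(n+2))$. These balls are disjoint, and each point of $U_m$ is at distance at least $5\delta_m$ from $e$ and from every $c_n$ with $n\ne m$.

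Put $Ax=x-e$ outside the balls, and

$$Ax=x-e+\frac{n+1}n\Bigl(\delta_n\,\sigma\Bigl(\frac{x-c_n}{\delta_n}\Bigr)-(x-c_n)\Bigr)\qquad(x\in U_n).$$

The added term has norm at most $4\delta_n$ and vanishes on the boundary of $U_n$. Thus $A$ is continuous, $\langle x-e,Ax\rangle\ge\|x-e\|^2/5$, and $A^{-1}0=Z(A)=\{e\}$.

On $U_n$, we have $\|x+nAx\|=(n+1)\delta_n$. On $U_m$ with $m\ne n$, we have $\|x+nAx\|\ge5(n+1)\delta_m-4n\delta_m>0$. Elsewhere, $x+nAx=(n+1)(x-c_n)\ne0$. Hence $Q_n0=\emptyset$. With $\lambda_n=1$ and $\beta_n=1-1/n$, the scheme (1.2) has no solution for any $n$.

## 4 Consequences of Theorem 3.7

In this section, $X$, $\{\lambda_n\}$, and $\{\beta_n\}$ satisfy the assumptions of Theorem 3.7.

We begin with quasiconvex minimization. Here $\partial f$ denotes the Clarke subdifferential of a locally Lipschitz function $f$.

**Corollary 4.1** *Let $f\colon X\to\mathbb R$ be a locally Lipschitz quasiconvex function that attains its minimum. Then, for every $n$, the inclusion*

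$$x\in\beta_n(J+\lambda_n\partial f)^{-1}Jx\tag{4.1}$$

*has a unique least norm solution $x_n$. The sequence $\{x_n\}$ converges strongly to a point $p$ with $0\in\partial f(p)$ and $\|p\|\le\|P_{\operatorname{argmin}f}(0)\|$. If every zero of $\partial f$ minimizes $f$, then every sequence of solutions of* (4.1) *converges strongly to $P_{\operatorname{argmin}f}(0)$.*

*Proof* The operator $\partial f$ is locally bounded, has nonempty convex values, and has a sequentially closed graph for the norm and weak topologies [19]. Hence it is admissible, with $M=0$. It is quasimonotone because $f$ is quasiconvex [20].

Let $z$ minimize $f$, and let $L$ be a Lipschitz constant of $f$ near a point $x$. For $x'$ near $x$ and small $t>0$, quasiconvexity gives

$$f(x'+t(z-x))\le f(x'+t(z-x'))+Lt\|x'-x\|\le f(x')+Lt\|x'-x\|.$$

Thus the Clarke derivative of $f$ at $x$ in the direction $z-x$ is nonpositive, so $\langle x-z,x^*\rangle\ge0$ for all $x^*\in\partial f(x)$. Therefore $\operatorname{argmin}f\subset Z(\partial f)\subset Z_0(\partial f)$, and Theorem 3.7 gives all the assertions. □

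For a nonempty closed convex set $C$ and a mapping $B\colon C\to X^*$, write

$$\operatorname{VI}(C,B)=\{z\in C:\langle x-z,Bz\rangle\ge0\text{ for all }x\in C\}.$$

A *Minty solution* is a point $z\in C$ such that $\langle x-z,Bx\rangle\ge0$ for all $x\in C$.

**Corollary 4.2** *Let $C$ be a nonempty closed convex subset of $X$, and let $B\colon C\to X^*$ be quasimonotone and norm-to-weak continuous.*

(i) *If $C$ is bounded or a Minty solution exists, then, for every $n$, the inclusion*

$$x\in\beta_n\operatorname{VI}\Bigl(C,\ B+\frac1{\lambda_n}(J-Jx)\Bigr)\tag{4.2}$$

*has a unique least norm solution $x_n$, and $\{x_n\}$ converges strongly to an element of $\operatorname{VI}(C,B)$.*

(ii) *If $B$ is pseudomonotone and $\operatorname{VI}(C,B)\ne\emptyset$, then* (4.2) *is solvable for every $n$, and every sequence of solutions converges strongly to $P_{\operatorname{VI}(C,B)}(0)$.*

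*Proof* The operator $A=N_C+B$ is admissible, and it is quasimonotone by the argument of Lemma 2.1(ii). We have $D(A)=C$ and $A^{-1}0=\operatorname{VI}(C,B)$, and the solution set of (4.2) is $S_n$.

Since $\langle x-z,v\rangle\ge0$ for $z\in C$ and $v\in N_Cx$, Lemma 2.2 shows that every Minty solution belongs to $Z(A)$. Thus (i) follows from Theorem 3.7(i).

If $B$ is pseudomonotone, then every element of $\operatorname{VI}(C,B)$ is a Minty solution, so $A^{-1}0=Z(A)$. Parts (i) and (ii) of Theorem 3.7 now give (ii). □

## References

1. Karamardian, S, Schaible, S: Seven kinds of monotone maps. J. Optim. Theory Appl. **66**, 37-46 (1990)
2. Kohsaka, F, Takahashi, W: Strongly convergent net given by a fixed point theorem for firmly nonexpansive type mappings. Appl. Math. Comput. **202**, 760-765 (2008)
3. Kohsaka, F: An implicitly defined iterative sequence for monotone operators in Banach spaces. J. Inequal. Appl. **2014**, 181 (2014)
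4. Browder, FE: Existence and approximation of solutions of nonlinear variational inequalities. Proc. Natl. Acad. Sci. USA **56**, 1080-1086 (1966)
5. Reich, S: Constructive techniques for accretive and monotone operators. In: Applied Nonlinear Analysis, pp. 335-345. Academic Press, New York (1979)
6. Kido, K: Strong convergence of resolvents of monotone operators in Banach spaces. Proc. Am. Math. Soc. **103**, 755-758 (1988)
7. Tam, NN, Yao, JC, Yen, ND: Solution methods for pseudomonotone variational inequalities. J. Optim. Theory Appl. **138**, 253-273 (2008)
8. Hung, PG, Muu, LD: The Tikhonov regularization extended to equilibrium problems involving pseudomonotone bifunctions. Nonlinear Anal. **74**, 6121-6129 (2011)
9. He, Y: The Tikhonov regularization method for set-valued variational inequalities. Abstr. Appl. Anal. **2012**, 172061 (2012)
10. Bianchi, M, Kassay, G, Pini, R: Regularization of Brézis pseudomonotone variational inequalities. Set-Valued Var. Anal. **29** (2021)
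11. Brito, JMM, Lara, F, Yuan, J: Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997 (2026)
12. Cioranescu, I: Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems. Kluwer Academic, Dordrecht (1990)
13. Rockafellar, RT: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75-88 (1970)
14. Rockafellar, RT: On the virtual convexity of the domain and range of a nonlinear maximal monotone operator. Math. Ann. **185**, 81-90 (1970)
15. Brézis, H, Crandall, MG, Pazy, A: Perturbations of nonlinear maximal monotone sets in Banach space. Commun. Pure Appl. Math. **23**, 123-144 (1970)
16. Aussel, D, Hadjisavvas, N: On quasimonotone variational inequalities. J. Optim. Theory Appl. **121**, 445-450 (2004)
17. Konnov, IV: On quasimonotone variational inequalities. J. Optim. Theory Appl. **99**, 165-181 (1998)
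18. Dugundji, J: An extension of Tietze's theorem. Pac. J. Math. **1**, 353-367 (1951)
19. Clarke, FH: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
20. Aussel, D, Corvellec, J-N, Lassonde, M: Subdifferential characterization of quasiconvexity and convexity. J. Convex Anal. **1**, 195-201 (1994)
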